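\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}

\begin{document}

\title{Limits of Direct Divergence Estimation from\\ Nearest Neighbor Graphs on Arbitrary Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbor ratio estimators compute R\'enyi and f-divergences from the labelled $k$-nearest neighbor ($k$-NN) graph of two pooled samples of size of order $N$. We bound the accuracy of every estimator that sees only such graphs, when the common support is an arbitrary union of boxes in $[0,1]^d$, $d\ge2$. The generator of the divergence is smooth with nonvanishing second derivative. Relative to the uniform law on the support, the densities are $\gamma$-H\"older and bounded above and below. If the support may have arbitrarily small volume and $k\le cN$ grows polynomially, the minimax mean squared error (MSE) has exact order $1/N+(k/N)^{4\min(\gamma,1)/d}$. Access to all graphs of degree comparable to $k$ leaves this order unchanged, so neither ensembles nor smoothness beyond Lipschitz can help. For $d\ge5$ and $\gamma\ge1$, the parametric rate on this class requires $k\ge N^{(d-4)/(2d-4)-o(1)}$, even if the neighbors are given in order. Polynomially many neighbors remain necessary when the densities are bounded by absolute constants. For $d\ge 5$ and $k=N^{o(1)}$, every estimator has MSE at least $N^{-4/d-o(1)}$, for infinitely many $N$, on some fixed pair of bounded densities that are affine on a compact support.
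\end{abstract}

\section{Introduction}

R\'enyi and f-divergences quantify the difference between two distributions, and in most applications they must be estimated from samples. Plug-in methods first estimate the two densities, and they usually need to know where the support ends. Direct methods read the divergence from a graph built on the samples.

Noshad, Moon, Sekeh and Hero \cite{nnr} introduced a direct method that needs no knowledge of the support. Their nearest neighbor ratio (NNR) estimator counts how many of the $k$ nearest neighbors of a point come from each sample. For $\gamma$-H\"older densities with $\gamma\le1$, they give the MSE rate $N^{-2\gamma/(\gamma+d)}$ with no smoothness condition on the boundary. They also give the rate $1/N$ for a weighted ensemble of NNR estimators with $k$ of order $\sqrt N$. This second result requires $d$ derivatives, all vanishing at the boundary. It is natural to ask whether a better use of the same graphs would give the parametric rate and freedom from boundary conditions together.

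In this work we determine what the graphs allow. For smooth generators and polynomially growing $k$, uniformly over supports of any shape and volume, the best MSE has order $1/N+(k/N)^{4\min(\gamma,1)/d}$. At the value of $k$ recommended for the basic estimator in \cite{nnr}, this squares its rate, down to the floor $1/N$. For the graphs used by the ensemble and any $\gamma\ge1$, the best MSE is $N^{-2/d}$.

We then let the estimator see the $k$ neighbors of each point in order of distance. For $d\ge5$ and $\gamma\geq1$, the parametric rate still requires $k\ge N^{\beta-o(1)}$, where $\beta=(d-4)/(2d-4)$. Since $\beta\to1/2$, no power of $N$ below the $\sqrt N$ of \cite{nnr} can serve in all dimensions. If the densities are bounded by absolute constants, we obtain the weaker requirement $k\ge N^{\beta/(d+1)-o(1)}$. This case is harder, because on a support of large volume the neighbor lists carry information about position. The main device is a signed mixture of Poisson processes that puts at most one point in each of many slabs, up to a negligible error. Its total variation stays bounded although the number of slabs grows.

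Several earlier works treat estimators that use coordinates or distances. Krishnamurthy et al.\ \cite{kkpw} proved the lower bound $1/N+N^{-8\gamma/(4\gamma+d)}$ on the cube, which is parametric for $\gamma\ge d/4$. Berrett and Samworth \cite{bs} constructed efficient estimators from weighted neighbor distances under smoothness and tail conditions. Zhao and Lai \cite{zl} proved lower bounds for KL-divergence using supports made of many small balls. Aronow and Lopatto \cite{al} used signed corrections of priors to find the minimax exponent of variance estimation under rough designs. Those lower bounds concern the full data. Ours concern information lost in forming the graph: for $\gamma\ge1$, our hard instances can be estimated at rate $1/N$ from the coordinates.

Among graph methods, Wisler et al.\ \cite{wbsh} interpreted label counts through the Bernstein basis, and ensembles of neighbor error rates reach the rate $1/N$ for smooth densities that vanish near the boundary \cite{wmb}. Second-order bias bounds are known for doubly robust $k$-NN estimators \cite{mbkw}, and for neighbor matching under conditions on the domain \cite{vty}. Higher orders have been reached by local polynomial fits, which use coordinates \cite{hm}. Our upper bound combines known tools, namely a first-order correction as in \cite{mbkw} and iterated Bernstein bias correction \cite{jh}. The lower bounds are the main contribution. They build on moment matching for Poisson mixtures \cite{jvhw,wy}. We know of no earlier lower bound that covers all functions of labelled neighbor graphs of growing degree and exceeds the bounds for the full data.

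\section{Limits of direct estimators of divergence measures}

This section describes the model and an estimator, and then states the results. The lower bounds are proved in Section \ref{sec:proof} and the upper bound in Appendix A.

Let $d\ge2$ and $Q=[0,1]^d$. We have independent samples $X_1,\dots,X_N$ from $f_1$ and $Y_1,\dots,Y_M$ from $f_2$, with $\eta=M/N$ fixed. Put $n=N+M$ and $\pi=N/n$. The target is
\[
D_g=\int g\big(f_1(x)/f_2(x)\big)f_2(x)\,dx,
\]
where $g\in C^\infty(0,\infty)$ and $g''$ has no zeros. This includes the KL, squared Hellinger and $\chi^2$ divergences. For $g(t)=t^\alpha$ with $\alpha>0$, $\alpha\ne1$, the R\'enyi divergence is $(\alpha-1)^{-1}\log D_g$. In our classes this $D_g$ lies in $[4^{-\alpha},4^{\alpha}]$, where the logarithm is bi-Lipschitz. After clipping the estimators, all results therefore hold for R\'enyi divergence too.

Fix $\gamma,H>0$ and put $s=\min(\gamma,1)$ and $r=\lceil\gamma\rceil-1$. A function on $Q$ belongs to $\Sigma(\gamma,H)$ if its partial derivatives of orders $1,\dots,r$ are bounded by $H$, and those of order $r$ are $(\gamma-r)$-H\"older with constant $H$.

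\begin{definition}
For $2\le U\le\infty$, the class $\mathcal P_U$ consists of the pairs of densities $f_i=h_i1_S/|S|$, $i=1,2$. Here $S\subseteq Q$ is a finite union of closed boxes with positive volume $|S|\ge1/U$, and $h_i\in\Sigma(\gamma,H)$ takes values in $[1/2,2]$.
\end{definition}

For finite $U$, the densities lie between $C_L=1/2$ and $C_U=2U$ on their support, as assumed in \cite{nnr}. For $U=\infty$ only the ratio $C_U/C_L$ is controlled.

Let $G_j$ be the directed Euclidean $j$-NN graph of the pooled sample. Its vertices carry the names $X_1,\dots,Y_M$, and hence the labels, but no coordinates. Define
\[
R(k_0,k;U)=\inf_T\ \sup_{\mathcal P_U}\ \E\big(T(G_{k_0},G_{k_0+1},\dots,G_k)-D_g\big)^2,
\]
where $T$ is an arbitrary function. The NNR estimator is covered by $k_0=k$, and the ensemble of \cite{nnr} by $k_0\asymp k\asymp\sqrt N$. For $k_0=1$ the estimator sees the ordered list of the $k$ neighbors of every point.

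Throughout, $k<n$ and $N$ is sufficiently large. Positive constants $c,C$ depend only on $d,\gamma,H,\eta,g$ unless we say otherwise.

\begin{definition}[Corrected NNR estimator]
Let $f=\pi f_1+(1-\pi)f_2$ and $p=\pi f_1/f$. Then
\[
D_g=\int\varphi(p)f,\qquad \varphi(t)=\frac{1-t}{1-\pi}\,g\Big(\frac{\eta t}{1-t}\Big).
\]
The values of $p$ lie in a fixed compact subinterval of $(0,1)$. Modify $\varphi$ outside it so that $\varphi\in C^\infty[0,1]$, and put $\varphi_0(t)=\varphi(t)-t\varphi'(t)$ and $\varphi_1=\varphi'$. Let $B_k\psi(t)=\E\psi(\mathrm{Bin}(k,t)/k)$. For a fixed integer $q\ge1$, put $\psi^\sharp=\sum_{j=0}^{q-1}(I-B_k)^j\psi$. Write $Z_1,\dots,Z_n$ for the pooled sample, and $N_i$ for the number of $X$ points among the $k$ neighbors of $Z_i$. The estimator is
\begin{equation}\label{est}
\widehat D_k=\frac1n\sum_{i=1}^n\Big[\varphi_0^\sharp(N_i/k)+1\{Z_i\text{ is an }X\text{ point}\}\,\varphi_1^\sharp(N_i/k)\Big].
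\end{equation}
\end{definition}

\begin{theorem}\label{thm:upper}
Uniformly over $\mathcal P_\infty$,
\[
\E(\widehat D_k-D_g)^2\le C_q\big[1/N+(k/N)^{4s/d}+k^{-2q}\big].
\]
\end{theorem}

\begin{theorem}\label{thm:window}
If $2\log n\le k_0\le k\le cN$, then
\[
R(k_0,k;\infty)\ge c\big[1/N+(k_0/k)^2(k/N)^{4s/d}\big].
\]
Consequently, if $\zeta>0$ is fixed, $N^\zeta\le k\le cN$ and $\zeta k\le k_0\le k$, then
\[
R(k_0,k;\infty)\asymp 1/N+(k/N)^{4s/d},
\]
with constants that also depend on $\zeta$.
\end{theorem}

\begin{remark}
For $\gamma\le1$ and the choice $k\asymp N^{\gamma/(\gamma+d)}$ of \cite{nnr}, the minimax MSE is $1/N+N^{-4\gamma/(\gamma+d)}$. For $\gamma\ge1$ and $k_0\asymp k\asymp\sqrt N$ it is $N^{-2/d}$, and a single graph attains it. Hence for $d\ge3$ no choice of ensemble weights, and no other function of these graphs, is parametric uniformly over $\mathcal P_\infty$. The hard densities have nonzero gradient at the boundary, so they fall outside the ensemble theorem of \cite{nnr}.
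\end{remark}

\begin{theorem}\label{thm:lists}
Let $2\le U\le\infty$ and $k\ge1$. Put $L=\lceil\log n\rceil$, $K=k+L$ and $V=K+(KL^2)^{d+1}/U$. Then
\[
R(1,k;U)\ge c\Big[\frac1N+\frac{(V/N)^{4s/d}}{V^2L^4}\Big].
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge5$, $\gamma\ge1$, $\beta=(d-4)/(2d-4)$, and let $k$ depend on $N$.

(a) If $R(1,k;\infty)=O(1/N)$, then $k\ge N^{\beta-o(1)}$. If $R(1,k;2)=O(1/N)$, then $k\ge N^{\beta/(d+1)-o(1)}$.

(b) Let $k=N^{o(1)}$, and let $T_N$ be any functions of $G_1,\dots,G_k$. There are a compact set $S\subseteq Q$ and densities $f_1,f_2$, not depending on $N$, which vanish off $S$ and are affine with values in $[1/2,4]$ on $S$, such that
\[
\limsup_{N\to\infty}N^{4/d+\zeta}\,\E(T_N-D_g)^2=\infty\qquad\text{for every }\zeta>0.
\]
\end{corollary}

\begin{remark}
The exponent $4/d$ in (b) is sharp. In Theorem \ref{thm:upper}, whose proof applies to any measurable $S$, take $k=\lceil N^{1/q}\rceil$ and let $q\to\infty$ so slowly that $C_q\le\log N$. This gives MSE at most $N^{-4/d+o(1)}$ with $k=N^{o(1)}$.
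\end{remark}

\section{Proof}\label{sec:proof}

We fill part of the cube with small cells. Each cell holds a hub with more than $k$ points, and a few satellite points that see the hub along a line. Sliding the satellites along this line leaves their view of the hub unchanged. Spreading them symmetrically also preserves the law of their labels, but it changes the divergence by convexity. The lemmas of this section are proved in Appendix B. Replacing $g$ by $-g$ if necessary, we assume $g''>0$. We use $L$ and $K$ from Theorem \ref{thm:lists} throughout.

\subsection{Cells, hubs and satellites}

Let $Q_\varepsilon=[0,\varepsilon]^d$ with $\varepsilon\le1/2$, and let $S_0\subseteq Q$ be a finite union of boxes containing $Q\setminus Q_{1/2}$. We take $\varepsilon=1/2$ and $S_0=Q$, except in the proof of Corollary \ref{cor}(b), where constants may depend on $\varepsilon$.

Divide $Q_\varepsilon$ into cubic \emph{cells} of side $40\ell$, where $\varepsilon/(40\ell)$ is an integer. For a small constant $\kappa\le\min(\pi,1-\pi)/3$, let $p$ now denote the function
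\[
p(x)=\begin{cases}\pi+\kappa x_1,&\gamma\ge1,\\ \pi+\kappa(40\ell)^{\gamma-1}\operatorname{dist}(x_1,80\ell\mathbb Z),&\gamma<1.\end{cases}
\]
It is affine on each cell and satisfies $|p-\pi|\le\kappa$. For $\gamma<1$ its $\gamma$-H\"older constant is at most $\kappa$.

A finite measure $\theta\neq0$ on $Q$ generates two probability measures $P_1=p\theta/a_1$ and $P_2=(1-p)\theta/a_2$, where $a_1=\int p\,d\theta$ and $a_2=\int(1-p)\,d\theta$. Their divergence is
\begin{equation}\label{Dtheta}
D(\theta)=\int\psi_a(p)\,d\theta,\qquad \psi_a(t)=\frac{1-t}{a_2}\,g\Big(\frac{a_2t}{a_1(1-t)}\Big).
\end{equation}
For small $\kappa$, the densities of $P_1,P_2$ with respect to $\theta/\theta(Q)$ lie in $\Sigma(\gamma,H)$ and take values in $[1/2,2]$. By the MSE at $\theta$ we mean the MSE under this pair. The first lemma lets us work with measures in place of supports.

\begin{lemma}\label{lem:closure}
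Suppose $\theta$ gives no mass to any point or sphere. If $U<\infty$, suppose also that $\theta(Q)\ge1/2$ and that $\theta$ has density at most $U/2$. Then the MSE at $\theta$ of any function of the graphs is a limit of its MSEs at pairs in $\mathcal P_U$. These pairs are generated by Lebesgue measure on finite unions of cubes.
\end{lemma}

In each cell, use coordinates $x=(x_1,x')$ with origin at the center. The \emph{inner cube} is $(-15\ell,15\ell)^d$. The rest of the cell is divided into closed cubic \emph{tiles} of side $\ell/d$. Let $A\subset\mathbb R^{d-1}$ be a cube centered at $0$ with diameter $b\le\ell/2$; we allow $b=0$. Define
\[
I_t=[t\ell,(t+1)\ell]\times A\quad(t=0,1,2),\qquad W=[7\ell,8\ell]\times A.
\]
We call $W$ the \emph{hub}. Points in $I_0\cup I_1\cup I_2$ are \emph{satellites}.

Call $\theta$ \emph{admissible} if it satisfies the hypotheses of Lemma \ref{lem:closure} and the following conditions.
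\begin{itemize}
\item It equals Lebesgue measure on $S_0\setminus Q_\varepsilon$ and on the tiles, and its remaining mass lies in the sets $I_t$ and $W$.
\item Every tile and every hub has mass at least $100K/n$, and $\theta(Q)\le2$.
\end{itemize}
For such $\theta$ we have $\theta(Q)\ge1/2$, so $\theta/4\le P_i\le4\theta$. There are at most $n$ tiles and hubs, and each has expected sample count at least $25K$. By Chernoff's bound, the event
\[
\mathcal E=\{\text{every tile and every hub contains at least }k+1\text{ sample points}\}
\]
has probability at least $1-ne^{-25K/8}\ge1-n^{-2}$.

\begin{lemma}\label{lem:shield}
On $\mathcal E$ the following holds, wherever the satellites are placed within $I_0\cup I_1\cup I_2$ of their cells. A satellite occurs only in the $k$-NN lists of satellites of the same cell. Its own list starts with the other satellites of its cell and continues with points of its hub.
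\end{lemma}

For a function $\psi$, let $\bar\psi_t$ be the average of $\psi(p)$ over $I_t$. A shift by $\ell$ in the first coordinate changes $p$ by $\pm\kappa40^{s-1}\ell^s$ within a cell. Hence for convex $\psi\in C^2[\pi-\kappa,\pi+\kappa]$,
\begin{equation}\label{second}
\bar\psi_0-2\bar\psi_1+\bar\psi_2\ge c\,\ell^{2s}\min\psi''.
\end{equation}
The left side is zero when $\psi$ is affine.

Given $\theta$, let $\Xi$ be a Poisson process of intensity $8n\theta$, in which a point $x$ is independently labelled $X$ with probability $p(x)$, and $Y$ otherwise. The expected numbers of the two labels are at least $2N$ and $2M$. With probability $1-o(1)$, uniformly in admissible $\theta$, we can therefore select and name $N$ points labelled $X$ and $M$ points labelled $Y$, uniformly at random. Given success, this \emph{selected sample} has law $P_1^N\otimes P_2^M$.

A \emph{reset rule} is a measurable map, not depending on $\theta$, that moves some satellites of $\Xi$ to the centers of their cells and keeps all labels. We write $\Xi^*$ for the result. Distance ties created by the rule are broken by the names.

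\begin{lemma}\label{lem:test}
Let $\theta_0,\theta_1$ be random admissible measures, with processes $\Xi_0,\Xi_1$. Suppose that a reset rule and a number $\Delta\ge0$ satisfy the following.

(i) The total variation distance between the laws of $\Xi_0^*$ and $\Xi_1^*$ is $o(1)$.

(ii) In both cases, with probability $1-o(1)$, the rule leaves the graphs $G_{k_0},\dots,G_k$ of the selected sample unchanged.

(iii) For every convex $\psi\in C^2[\pi-\kappa,\pi+\kappa]$ and $i=0,1$,
\[
\E\int\psi(p)\,d\theta_1-\E\int\psi(p)\,d\theta_0\ge\Delta\min\psi'',\qquad \V\int\psi(p)\,d\theta_i\le C\|\psi\|_\infty^2/n.
\]
Then every function of these graphs has MSE at least $c\Delta^2-C/n$ at some realization of $\theta_0$ or $\theta_1$. Moreover, $R(k_0,k;U)\ge c(\Delta^2+1/N)$. The bound $R(k_0,k;U)\ge c/N$ holds without any of these hypotheses.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:window}}

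Here $K\le2k$. Take the smallest allowed $\ell$ with $\ell^d\ge C_0K/n$, where $C_0$ is a large constant. It exists because $k\le cN$, and $\ell^d\asymp k/N$. Take $b=0$, so that the sets $I_t$ and $W$ are segments of one line.

Give each hub the mass $100K/n$, spread uniformly. Give the satellites of each cell the mass $k_0/(40n)$. Under $\theta_0$ this mass is uniform on $I_1$. Under $\theta_1$ it is uniform on $I_0\cup I_2$. Both measures are deterministic, and they are admissible for large $C_0$. The reset rule moves every satellite.

In each cell the numbers of satellites with the two labels are independent Poisson variables. Their means agree under $\theta_0$ and $\theta_1$, because $p$ is affine on the cell. Thus $\Xi_0^*$ and $\Xi_1^*$ have the same law, which gives (i).

The expected number of satellites of a cell in a sample from $P_1^N\otimes P_2^M$ is at most $k_0/10$. So every cell has at most $k_0$ of them, except with probability $n(e/10)^{k_0}\le1/n$. Suppose that this and $\mathcal E$ hold, and let $k_0\le j\le k$. By Lemma \ref{lem:shield}, the $j$ neighbors of a satellite are all the other satellites of its cell, together with the required number of hub points in increasing order of $x_1$. This set does not depend on the positions of the satellites. No other point has a satellite as a neighbor. This gives (ii).

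There are of order $\ell^{-d}$ cells. By \eqref{second}, condition (iii) holds with
\[
\Delta\asymp\ell^{-d}\,\frac{k_0}{n}\,\ell^{2s}\asymp\frac{k_0}{k}\Big(\frac kN\Big)^{2s/d}.
\]
Lemma \ref{lem:test} gives the lower bound. The matching upper bound is Theorem \ref{thm:upper} with $q\ge1/(2\zeta)$. \qed

\subsection{Proof of Theorem \ref{thm:lists}}

Two new difficulties arise. Ordered lists reveal the arrangement of several satellites. Also, a bounded density forces the hub to have positive width, and then the order of two hub points with nearly equal $x_1$ depends on the viewer. We cut the hub into separated slabs, and cancel the configurations that have two points in a slab or two satellites in a cell. Below, $\|\cdot\|$ is the total variation norm of a signed measure.

\begin{lemma}\label{lem:signed}
Let $m=(1600KL^2)^2$ and $w=1600K/m$. There are signed measures $\nu,\omega$ on $[0,1]$ with $\|\nu\|=\|\omega\|=1$ such that
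\begin{equation}\label{kill}
\int e^{-\lambda}\lambda^j\,d\nu=\int e^{-\lambda}\lambda^j\,d\omega=0\qquad(2\le j\le L),
\end{equation}
\[
\min\{\nu(\{w\}),\,\nu([0,1])\}\ge1-22/m,\qquad \int\lambda\,d\omega\ge1/(11L^2).
\]
\end{lemma}

If $V>\sqrt N$, the second term of the theorem is at most $1/N$, since $4s/d\le2$. So assume $V\le\sqrt N$; then $m\le n^2$. Take the smallest allowed $\ell$ with $\ell^d\ge C_0V/n$, and put $b=\ell/(2\sqrt m)$. Define the slabs
\[
W_j=\Big[7\ell+\frac{(2j-2)\ell}{2m},\ 7\ell+\frac{(2j-1)\ell}{2m}\Big]\times A,\qquad 1\le j\le m.
\]
If $x\in I_0\cup I_1\cup I_2$, $y\in W_i$, $z\in W_j$ and $i<j$, then
\begin{equation}\label{order}
|x-z|^2-|x-y|^2\ge(z_1-y_1)(z_1+y_1-2x_1)-b^2\ge\frac{\ell}{2m}\cdot8\ell-\frac{\ell^2}{4m}>0.
\end{equation}
Thus every satellite sees the slabs in the same order.

\emph{The priors.} A cell has a parameter $\xi=(\lambda_1,\dots,\lambda_m,\lambda_0,t)\in[0,1]^{m+1}\times\{0,1,2\}$. It receives the mass $\lambda_j/(8n)$ uniformly on $W_j$ for each $j\ge1$, and the mass $\lambda_0/(8n)$ uniformly on $I_t$.

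Let $F$ be the number of $j\in\{1,\dots,m\}$ with $\lambda_j\ne w$. Under the probability measure $|\nu|^{\otimes m}$, it is binomial with mean at most $22$. Let $\bar\nu$ be the restriction of $\nu^{\otimes m}$ to $\{F\le K\}$. Since $K\ge\log n$,
\begin{equation}\label{trunc}
\|\nu^{\otimes m}-\bar\nu\|\le22^K/K!\le n^{-2},\qquad \int d\bar\nu\ge(1-22/m)^m-n^{-2}\ge c.
\end{equation}
Define
\[
\mu=\bar\nu\otimes\omega\otimes(\delta_0-2\delta_1+\delta_2).
\]
It has total mass zero, so its positive and negative parts $\mu^+,\mu^-$ have the same mass $v=2\|\bar\nu\|\in[1,2]$. To obtain $\theta_1$, draw the parameters of the cells independently from $\mu^+/v$. To obtain $\theta_0$, use $\mu^-/v$.

Each hub has mass at least $(m-K)w/(8n)\ge100K/n$. Each inner cube has mass at most $(mw+K+1)/(8n)\le201K/n$. Each slab and each $I_t$ has volume at least $c\ell^dm^{-(d+1)/2}\ge cC_0/(Un)$, with a smaller $c$ on the right. For large $C_0$ the density is therefore at most $U/2$, and every realization is admissible.

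The reset rule acts on a cell only if $\Xi$ has exactly one satellite there and at most one point in each slab. In that case it moves the satellite.

\emph{Condition (i).} Let $\Pi_\xi$ be the law of $\Xi^*$ in one inner cube with parameter $\xi$. First integrate $\Pi_\xi$ against $\mu$ with $\nu^{\otimes m}$ in place of $\bar\nu$. Split $\Pi_\xi$ according to the number $n_0$ of satellites and the slab counts $n_1,\dots,n_m$. These counts have probability
\[
\prod_{j=0}^m e^{-\lambda_j}\lambda_j^{n_j}/n_j!.
\]
Given the counts, the law of the configuration depends on $\xi$ only through $t$. There are three cases.
\begin{itemize}
\item Some count lies in $\{2,\dots,L\}$. The integral of this term vanishes by \eqref{kill}.
\item All counts are at most $1$. If $n_0=0$, the conditional law does not depend on $t$. If $n_0=1$, the satellite has been moved to the center, and $t$ enters only through its label probability, which is affine in $t$. In both cases the factor $\delta_0-2\delta_1+\delta_2$ makes the integral vanish.
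\item In every remaining term some count exceeds $L$. For each $\xi$, these terms have total probability at most $(m+1)/(L+1)!$.
\end{itemize}
Together with \eqref{trunc}, this gives
\[
\Big\|\int\Pi_\xi\,d\mu(\xi)\Big\|\le\frac{4(m+1)}{(L+1)!}+\frac4{n^2}=O(n^{-2}).
\]
There are at most $n$ inner cubes. They are independent of each other and of the rest of the process, whose law is the same under both priors. Summing over them proves (i).

\emph{Condition (ii).} Suppose $\mathcal E$ holds and a moved satellite belongs to the selected sample. Its cell has no other satellite and at most one selected point in each slab. By Lemma \ref{lem:shield} and \eqref{order}, its list consists of the first $k$ selected hub points in slab order, both before and after the move. It occurs in no other list. Hence $G_1,\dots,G_k$ are unchanged.

\emph{Condition (iii).} The contribution of a hub to $\int\psi(p)\,d\theta$ does not depend on $t$, so it integrates to zero against $\mu$. By \eqref{second}, \eqref{trunc} and Lemma \ref{lem:signed}, one cell contributes
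\[
\frac1{8nv}\Big(\int d\bar\nu\Big)\Big(\int\lambda\,d\omega\Big)(\bar\psi_0-2\bar\psi_1+\bar\psi_2)\ge\frac{c\,\ell^{2s}}{nL^2}\min\psi''
\]
to the difference of the means. So we may take
\[
\Delta\asymp\frac{\ell^{2s-d}}{nL^2}\asymp\frac{(V/N)^{2s/d}}{VL^2}.
\]
For the variance, compare the contribution of a cell with its value at $\lambda_1=\dots=\lambda_m=w$, $\lambda_0=0$. They differ by at most $(F+1)\|\psi\|_\infty/(8n)$. Both priors are dominated by $|\mu|$, so $\E(F+1)^2\le C$ under each. By independence of the cells, the total variance is at most $C\|\psi\|_\infty^2/n$. Lemma \ref{lem:test} completes the proof. \qed

\begin{remark}
For $\gamma\ge1$ the function $u=p/(1-p)$ is fixed, and $dP_1/dP_2=u/\E u(Y_1)$ for every $\theta$. Let $\bar u$ be the sample mean of the $u(Y_i)$. Then $M^{-1}\sum_i g(u(Y_i)/\bar u)$ has MSE $O(1/N)$ on all the pairs constructed above. Their difficulty is entirely due to the passage from coordinates to graphs.
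\end{remark}

\subsection{Proof of Corollary \ref{cor}}

(a) By Theorem \ref{thm:lists}, a risk of $O(1/N)$ forces $V^{2-4/d}\ge N^{1-4/d-o(1)}$, that is, $V\ge N^{\beta-o(1)}$. Now $V=K$ for $U=\infty$, and $V\le2(KL^2)^{d+1}$ for $U=2$.

(b) Write $r_N(S)$ for the MSE of $T_N$ at Lebesgue measure on $S$. The function $p=\pi+\kappa x_1$ does not depend on $N$. Since $T_N$ takes finitely many values, $r_N(S)$ is continuous in $S$, for $|S|\ge1/2$, with respect to the volume of the symmetric difference.

Start from $S_0=Q$ and $\varepsilon_1=1/2$. Given $S_{j-1}$ and $\varepsilon_j$, run the proof of Theorem \ref{thm:lists} with $U=2$, $\varepsilon=\varepsilon_j$ and $S_{j-1}$ in the role of $S_0$. Here $\Delta^2=N^{-4/d+o(1)}$, which dominates $1/N$. By Lemma \ref{lem:test}, for some $N_j>N_{j-1}$ there is an admissible $\theta$ at which the MSE exceeds $3N_j^{-4/d-1/j}$. Apply the approximation in the proof of Lemma \ref{lem:closure} inside $Q_{\varepsilon_j}$ only, which is possible because it preserves mass when $U=2$. We obtain a finite union of boxes $S_j$, equal to $S_{j-1}$ outside $Q_{\varepsilon_j}$, with $r_{N_j}(S_j)>2N_j^{-4/d-1/j}$. Choose $\varepsilon_{j+1}\le\varepsilon_j/2$ so small that no change inside $Q_{\varepsilon_{j+1}}$ can halve this MSE.

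Let $S=\{0\}\cup\bigcup_{j\ge1}(S_j\setminus Q_{\varepsilon_{j+1}})$. This set agrees with $S_j$ outside $Q_{\varepsilon_{j+1}}$ for each $j$. It is therefore compact, $|S|\ge1/2$, and $r_{N_j}(S)\ge N_j^{-4/d-1/j}$ for all $j$. The densities that it generates are multiples of $p$ and $1-p$ on $S$, with values in $[1/2,4]$. \qed

\section{Conclusion}

For smooth generators and supports of arbitrary shape and volume, we found the exact order of the minimax MSE from $k$-NN graphs of comparable polynomial degrees. A corrected NNR estimator attains it with one graph. We also showed that, in dimension five and above, ordered lists must have polynomial length to give the parametric rate, even for bounded affine densities. Two questions remain. We have not shown that lists of length $N^{\beta+o(1)}$ suffice when $\gamma$ is large. Also, for fixed finite $U$ and $k\asymp\sqrt N$, our lower bound is only $c/N$.

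\section*{A. Upper Bound Proof}

We prove Theorem \ref{thm:upper}. Constants in this appendix may depend on $q$.

\emph{Bernstein correction.} For $j\le k$, differentiating $B_k\psi$ and writing the resulting finite difference as an integral gives
\[
(B_k\psi)^{(j)}(t)=\frac{k!}{(k-j)!\,k^j}\ \E\,\psi^{(j)}\Big(\frac{\mathrm{Bin}(k-j,t)+u_1+\dots+u_j}{k}\Big),
\]
where the $u_i$ are independent and uniform on $[0,1]$. For $j>k$ the derivative is zero. Hence $\|B_k\psi\|_{C^j}\le\|\psi\|_{C^j}$. The argument of $\psi^{(j)}$ has mean $t+O(1/k)$ and variance $O(1/k)$, and the prefactor is $1+O(1/k)$. Taylor's formula gives $\|(I-B_k)\psi\|_{C^j}\le C_jk^{-1}\|\psi\|_{C^{j+2}}$; the finitely many $k<j$ are absorbed in $C_j$. Since $B_k\psi^\sharp=\psi-(I-B_k)^q\psi$, for $\psi\in\{\varphi_0,\varphi_1\}$ we get
\begin{equation}\label{bern}
\|\psi^\sharp\|_{C^2}\le C,\qquad \|B_k\psi^\sharp-\psi\|_\infty\le Ck^{-q}.
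\end{equation}

\emph{Variance.} Stone's lemma \cite{dgl} states that, in a finite subset of $\mathbb R^d$ without distance ties, a point is among the $k$ nearest neighbors of at most $C_dk$ others. Replacing one labelled point therefore changes at most $2C_dk$ of the other counts $N_i$, each by at most one. By \eqref{bern}, it changes $\widehat D_k$ by at most $C/n$. The Efron--Stein inequality gives $\V[\widehat D_k]\le C/n$.

\emph{Bias.} Consider instead $n$ independent points from $f$, each labelled $X$ with probability $p=\pi f_1/f$ at its location. The number $N'$ of $X$ labels is $\mathrm{Bin}(n,\pi)$. This sample can be coupled with the original one so that they differ in $|N'-N|$ points. The two means of $\widehat D_k$ thus differ by $O(n^{-1/2})$, and it suffices to bound the bias in the new model.

Condition on the locations. The labels are then independent, and $p$ is $s$-H\"older. Fix $i$. Let $\rho_i$ be the $k$-NN distance of $Z_i$, let $t_1,\dots,t_k$ be the values of $p$ at its neighbors, and let $\bar t$ be their mean. All of these values are within $C\rho_i^s$ of $p(Z_i)$.

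The conditional mean of $\psi^\sharp(N_i/k)$ is a symmetric function of $(t_1,\dots,t_k)$ that is affine in each variable. By \eqref{bern}, its second partial derivatives are $O(k^{-2})$. Expand it at $(\bar t,\dots,\bar t)$. The linear term vanishes by symmetry, so the conditional mean is
\[
B_k\psi^\sharp(\bar t)+O(\rho_i^{2s})=\psi(\bar t)+O(\rho_i^{2s}+k^{-q}).
\]
The label of $Z_i$ is conditionally independent of $N_i$. The $i$th term of \eqref{est} therefore has conditional mean
\[
\varphi(\bar t)+\varphi'(\bar t)(p(Z_i)-\bar t)+O(\rho_i^{2s}+k^{-q})=\varphi(p(Z_i))+O(\rho_i^{2s}+k^{-q}).
\]

No point of $\mathbb R^d$ lies in more than $k$ of the open balls with centers $Z_i$ and radii $\rho_i/2$. Indeed, if $i$ has the largest radius among the balls containing that point, all their other centers are at distance less than $\rho_i$ from $Z_i$. The balls lie in a fixed bounded set, so $\sum_i\rho_i^d\le Ck$. Since $2s\le d$, Jensen's inequality gives $n^{-1}\sum_i\rho_i^{2s}\le C(k/n)^{2s/d}$. Finally $\E\varphi(p(Z_i))=D_g$. The bias in the original model is thus $O(n^{-1/2}+(k/n)^{2s/d}+k^{-q})$. \qed

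\section*{B. Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
Partition $Q$ into $j^d$ congruent cubes. Inside each cube $E$, place a concentric closed cube of volume $c_j\theta(E)$. Here $c_j=2/U$ if $U<\infty$, and $c_j=j^{-d}/\theta(Q)$ otherwise. The union has positive volume $c_j\theta(Q)\ge1/U$, so it generates a pair in $\mathcal P_U$.

Keep $N$ fixed and let $j\to\infty$. The uniform law on the union converges weakly to $\theta/\theta(Q)$. Since $p$ is continuous, the pairs converge weakly to $(P_1,P_2)$, and the divergences converge by \eqref{Dtheta}. The graphs are locally constant functions of the sample wherever there are no distance ties, and ties have probability zero under $P_1^N\otimes P_2^M$. So the probability of each of the finitely many possible graph sequences converges. The MSE converges as well.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shield}]
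Let $z$ be a satellite, and let $x$ be a sample point outside its inner cube. The segment from $x$ to $z$ meets the boundary of the inner cube at a point $y$ with $|y-z|\ge12\ell$. A tile containing $y$ has diameter at most $\ell$ and holds at least $k+1$ sample points. They are all within $|x-y|+\ell<|x-z|$ of $x$. So $z$ is not among the $k$ neighbors of $x$.

Inside the inner cube, the hub has diameter at most $3\ell/2$ and lies at distance at least $4\ell$ from $z$. So no hub point lists $z$. Finally, the distance from $z$ is at most $7\ell/2$ to the satellites of its cell, between $4\ell$ and $17\ell/2$ to the points of its hub, and at least $12\ell$ to all other points. The hub holds more than $k$ points, which gives the stated form of the list.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
We start with the bound $c/N$. Take $S=Q$, $f_2=1$ and $f_1=1+t(x_1-1/2)$, with $t$ near a small constant $t_0>0$. The derivative of $D_g$ in $t$ is $\int_0^{1/2}u[g'(1+tu)-g'(1-tu)]\,du>0$. The values $t_0$ and $t_0+N^{-1/2}$ give targets at distance at least $cN^{-1/2}$, and sample laws with bounded KL-divergence. Le Cam's two-point bound gives $R\ge c/N$.

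Now assume (i)--(iii). Applying (iii) to affine $\psi$ and to $-\psi$ shows that $a=(a_1,a_2)$ has the same mean $\bar a$ under both priors, and that $\E|a-\bar a|^2\le C/n$. The vector $a$ stays in a fixed compact rectangle in $(0,\infty)^2$. There $\psi_a$ is bounded and Lipschitz in $a$, and for $|t-\pi|\le\kappa$,
\[
\psi_a''(t)=\frac{a_2}{a_1^2(1-t)^3}\,g''\Big(\frac{a_2t}{a_1(1-t)}\Big)\ge c.
\]
Put $D_i=\E\int\psi_{\bar a}(p)\,d\theta_i$. By \eqref{Dtheta} and (iii),
\[
D_1-D_0\ge c\Delta,\qquad \E(D(\theta_i)-D_i)^2\le C/n.
\]

The selection of the sample uses only labels and external randomness, so it can be carried out on $\Xi^*$. By (i) and (ii), the laws of $(G_{k_0},\dots,G_k)$ under the two priors are at total variation distance $o(1)$. Suppose that $T$ has MSE at most $R'$ at all realizations, and let $\E_i$ denote expectation under prior $i$. Then
\[
4R'+C/n\ge\E_0(T-D_0)^2+\E_1(T-D_1)^2\ge(1-o(1))\,(D_1-D_0)^2/2.
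\]
This proves the first claim. Lemma \ref{lem:closure} then gives $R\ge c\Delta^2-C/n$. Together with $R\ge c/N$, this yields $R\ge c(\Delta^2+1/N)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signed}]
Markov's inequality states that $\|P'\|_\infty\le2L^2\|P\|_\infty$ on $[0,1]$ for polynomials of degree at most $L$. Iterating it gives $|P^{(j)}(0)|\le(2L^2)^j\|P\|_\infty$. By the Hahn--Banach and Riesz theorems, a linear functional on these polynomials is represented by a signed measure on $[0,1]$ of the same norm.

We have $2L^2w=2/\sqrt m\le1$. The functional $P\mapsto\sum_{j=2}^LP^{(j)}(0)w^j/j!$ therefore has norm at most $(2L^2w)^2=4/m$. Its representing measure $\tau$ satisfies $\int\lambda^j\,d\tau=w^j$ for $2\le j\le L$. Put $\nu'=\delta_w-e^{\lambda-w}\tau$. Then $\nu'$ satisfies \eqref{kill}, and $\|\nu'-\delta_w\|\le4e/m\le11/m$. For $\nu=\nu'/\|\nu'\|$, both $\nu(\{w\})$ and $\nu([0,1])$ are at least $(1-11/m)/(1+11/m)\ge1-22/m$.

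Let $\tau_0$ represent $P\mapsto P'(0)$, so that $\|\tau_0\|\le2L^2$. Then $\omega'=e^\lambda\tau_0$ satisfies \eqref{kill}, and $\|\omega'\|\le2eL^2$. Expanding $\lambda e^\lambda$ in its power series gives $\int\lambda\,d\omega'=1+O(L^2/L!)\ge1/2$. Take $\omega=\omega'/\|\omega'\|$.
\end{proof}

\end{document}
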